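# Beyond the Average Margin: Logarithmically Many Large-Margin Mistakes in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line linear classification without a margin assumption, and count the mistakes that fall far from the target hyperplane. On $T$ separable examples, the average margin bound allows the Perceptron $\sqrt T/\gamma$ mistakes of margin at least $\gamma$. We show that no deterministic algorithm predicting with linear threshold functions does better. We then give a deterministic polynomial-time algorithm that makes $O(\gamma^{-4}\log T)$ such mistakes, for all $\gamma$ at once, in any dimension and with any bounded kernel. On non-separable data the bound grows linearly with the linear hinge loss. The same update learns a noisy logistic neuron, with a logarithmic bound that does not depend on the slope of the transfer function. In Winnow's geometry, by contrast, the planted clique hypothesis rules out any polynomial improvement over $\sqrt T$ by an efficient algorithm.

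## 1 Introduction

Suppose the Perceptron algorithm is run on examples $(x_t,y_t)$, $1\le t\le T$, with $\|x_t\|\le1$ and $y_t\in\{-1,+1\}$. Let $\mathcal M$ be the set of trials on which it errs. Gentile and Warmuth [GW98] showed that the smallest margin in the Perceptron convergence theorem can be replaced by the average margin over $\mathcal M$. Their bound says that every $u$ with $\|u\|\le1$ satisfies

$$\sum_{t\in\mathcal M}y_t\,u\cdot x_t\le\sqrt{|\mathcal M|}.\tag{1}$$

This remains informative when examples come arbitrarily close to the hyperplane of $u$. Such examples can force a mistake in every trial, but we may still hope to classify the clear cases correctly. Let

$$M_\gamma(u):=|\{t\in\mathcal M:\ |u\cdot x_t|\ge\gamma\}|.$$

If $u$ separates the examples, then (1) gives $M_\gamma(u)\le\sqrt T/\gamma$. Had the examples of small margin been absent, the bound would have been $1/\gamma^2$. The learner cannot simply discard them, because it never sees a margin. Must their presence really cost so much?

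Guruganesh et al. [GLSW21] call a bound on $M_\gamma$ a *robust mistake bound*, and obtain $O((n\log n)/\gamma)$ in dimension $n$. Recent work on inverse optimization, applied to the action sets $\{x_t,-x_t\}$, bounds the left side of (1) by the optimal $O(\sqrt n)$ [Sak26], and does so in polynomial time [GGL+26]. All polynomial-time bounds on $M_\gamma$ that we know of in the literature grow at least like $\sqrt{\min(n,T)}$. Voting over a cover of the comparison class can give logarithmic bounds (see Section 5), but its running time is exponential in $1/\gamma^2$.

We show that a logarithmic bound is attainable in polynomial time. Our classification algorithm has no parameters. On every sequence, for all $u$ and $\gamma$, it achieves

$$M_\gamma(u)=O\!\left(\frac{\log T+\text{total linear hinge loss of }u}{\gamma^4}\right)$$

(Theorem 3). For a given $\gamma$, a variant makes $O(\gamma^{-4}\log(2n/\gamma))$ such mistakes on infinite separable sequences in $\mathbb R^n$ (Corollary 4).

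In [GW98] the hard threshold is viewed as the limit of the transfer function $\tanh(\beta a)$ as the slope $\beta$ grows. Our method covers this whole family. Let the labels be random with mean $\tanh(\beta\,u\cdot x_t)$. The hinge loss of $u$ may then be linear in $T$, and known logarithmic regret bounds are linear in the dimension [FKL+18]. Nevertheless, on the examples of margin at least $\gamma$, our regression algorithm makes in expectation only $O(\gamma^{-4}\log T)$ more mistakes than $u$, uniformly over $\beta\ge1$ (Theorem 5). For $\beta=1$ it predicts $u\cdot x_t$ itself to within $\gamma$ on all but $O(\gamma^{-4}\log T)$ trials.

Three lower bounds show what such results require.

- The hypotheses must be nonlinear. For deterministic algorithms that predict with linear threshold functions, $\sqrt T/\gamma$ is optimal (Theorem 6). This includes all the general additive algorithms of [GW98].
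- The geometry matters. With Winnow's norms, efficient algorithms need $T^{1/2-o(1)}$ mistakes of constant margin under the planted clique hypothesis (Theorem 7).
- An exponent of $1/\gamma$ below $8/3$ would solve a testing problem on which low-degree polynomials fail (Proposition 8). We do not determine the best exponent.

## 2 Preliminaries and a counting lemma

Instances and comparison vectors lie in the unit ball of $\mathbb R^n$ or of a real Hilbert space. The threshold function $\sigma_r(a)$ is $+1$ for $a\ge r$ and $-1$ for $a<r$. The linear hinge loss [GW98] of $u$ at trial $t$ is

$$\mathrm{HL}_t(u):=\max(0,-y_t\,u\cdot x_t).$$

We say that $u$ *separates* a sequence if all these losses vanish. Running times count real arithmetic operations, including square roots and exponentials.

Both algorithms proceed by *updates* $(z_t,h_t)$, $t=1,\dots,m$, where $\|z_t\|\le1$ and $h_t\in[0,1]$. For classification, $z_t$ is a misclassified instance times its label, and $h_t=1$.

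Right after update $s$ we create one *unit* $(s,\eta)$ for each rate $\eta\in\{1,\frac12,\frac14,\dots\}$ with $\eta\ge1/s$. This makes $1+\lfloor\log_2s\rfloor\le s$ new units. A unit holds a *key* $r$, initially $z_s$. At each later update $t$ it computes a *gate* $c_t$ and shrinks its key:

$$c_t:=\sqrt\eta\;r\cdot z_t,\qquad r:=r-h_t\sqrt\eta\,c_t\,z_t.\tag{2}$$

Thus the key is multiplied by $P_t=I-h_t\eta z_tz_t^\top$. Since $h_t\eta\|z_t\|^2\le1$, every vector $w$ satisfies

$$\|P_tw\|^2\le\|w\|^2-h_t\eta\,(w\cdot z_t)^2.\tag{3}$$

In particular $\|r\|^2$ drops by at least $h_tc_t^2$. So every unit has $\|r\|\le 1$ and

$$\sum_{t>s}h_tc_t^2\le1.\tag{4}$$

Inequality (3) is familiar from the analysis of the Widrow-Hoff rule [CLW96]. Imagine running that rule backwards in time to predict the number $w\cdot z_s$ from the later numbers $w\cdot z_t$. Its prediction would be $\sqrt\eta\sum_{t>s}h_tc_t\,w\cdot z_t$. The rule is accurate for most $s$. Hence, if all its predictions are small, most of the numbers must be small too.

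**Lemma 1** *Let $\|w\|\le1$ and $B\ge1$. Suppose that after $m$ updates every unit $(s,\eta)$ satisfies*

$$\Big|\sum_{t>s}h_tc_t\,w\cdot z_t\Big|\le B.\tag{5}$$

*Then for every $\gamma\in(0,1]$,*

$$\sum_{s:\ |w\cdot z_s|\ge\gamma}h_s\le\frac{40B^2}{\gamma^4}.$$

*Proof.* Choose the rate $\eta$ with $4B^2/\gamma^2\le1/\eta<8B^2/\gamma^2$, and let $r_s$ be the current key of unit $(s,\eta)$. We claim that at all times, and for all vectors $w'$,

$$\sum_sh_s(w'\cdot r_s)^2\le\|w'\|^2/\eta,\tag{6}$$

where the sum is over the existing units of rate $\eta$. Initially the sum is empty. After update $t$ the old units contribute at most $\|P_tw'\|^2/\eta$, by the claim applied to $P_tw'$. A new unit contributes $h_t(w'\cdot z_t)^2$. By (3) the claim is preserved.

Summing (2) shows that the final keys satisfy

$$w\cdot z_s=w\cdot r_s+\sqrt\eta\sum_{t>s}h_tc_t\,w\cdot z_t.$$

The last term has absolute value at most $\sqrt\eta B\le\gamma/2$. So if $s\ge1/\eta$ and $|w\cdot z_s|\ge\gamma$, then $|w\cdot r_s|\ge\gamma/2$. By (6) these indices have total weight at most $4/(\eta\gamma^2)\le32B^2/\gamma^4$. The indices $s<1/\eta$ add at most $8B^2/\gamma^2$. $\square$

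The backward direction is what makes the lemma usable on-line: the size $|c_t|$ of every gate is known before the label is revealed. The learner can therefore choose its prediction so as to keep all the sums (5) small.

## 3 The algorithms

Each unit also holds a *weight vector* $v$, initially zero, with one more coordinate than the key. For $\|z\|\le1$ let $c=\sqrt\eta\,r\cdot z$ and define

$$\phi(z):=\frac{(\,|c|\,z,\ c\,)}{\sqrt2},\qquad \lambda(z):=\frac{1+\|r\|^2}{8}\;v\cdot\phi(z),\qquad \Psi:=\exp\frac{(3+\|v\|^2)(1+\|r\|^2)}{16}.$$

The *score* of $z$ is

$$F(z):=\sum_{\text{units}}\Psi\,\tanh\lambda(z).$$

Note that $\|\phi(z)\|\le|c|\le1$, and that $\phi$, $\lambda$ and $F$ are odd functions of $z$.

**Update$(z,h)$** does the following. Every unit sets $v:=v+h\,\phi(z)$ and then shrinks its key by (2). Afterwards the new units are created.

A unit is thus a Perceptron whose learning rate is set by its gate. The last coordinate of $v$ is needed only for noisy labels. The regression algorithm works with the extended instances $\xi_t(p):=(x_t,-p)/\sqrt5$, for $p\in[-2,2]$.

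| **Classification algorithm** | **Regression algorithm, slope $\beta$** |
|---|---|
| Receive $x_t$ | Receive $x_t$ and let $f(p)=F(\xi_t(p))$ |
| Predict $\hat y_t=\sigma_0(F(x_t))$ | Predict $\hat a_t\in[-2,2]$ with $\lvert f(\hat a_t)\rvert\le1$ |
| Receive $y_t$ | Receive $y_t$ and let $h_t=\frac12\lvert y_t-\tanh(\beta\hat a_t)\rvert$ |
| If $\hat y_t\ne y_t$, Update$(y_tx_t,1)$ | Update$(y_t\,\xi_t(\hat a_t),h_t)$ |

The right column applies when $f(-2)>0>f(2)$, and $\hat a_t$ is then found by bisection. All other trials are *boundary trials*. If $f(2)\ge0$ the algorithm predicts $\hat a_t=2$, and otherwise it predicts $\hat a_t=-2$. In a boundary trial it updates with $h_t=1$ and with $y_t$ replaced by $-\mathrm{sign}(\hat a_t)$.

Predicting so that a sum of exponential potentials cannot grow is a standard device [CL03], and gated learners resemble the specialists of [FSSW97]. Predicting at a root is the idea of defensive forecasting [VTS05]. The new ingredient is the choice of gates, together with Lemma 1.

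After $m\ge2$ updates there are $O(m\log m)$ units. A score or an update costs $O(nm\log m)$ operations in $\mathbb R^n$. With a kernel, keys and weight vectors are stored through their coefficients on past updates. The cost is then $O(m)$ kernel evaluations and $O(m^2\log m)$ operations. By Lemma 2 below, the Lipschitz constant of $f$ is polynomial in $m$, so bisection takes $O(\log m)$ steps.

## 4 Relative loss bounds

We first show that the weight vectors of all units stay short.

**Lemma 2** *After $m\ge1$ updates of either algorithm, $\sum_{\text{units}}\Psi\le3m^2$. In particular every unit has $\|v\|^2\le16\ln(3m^2)$.*

*Proof.* Consider one unit and one update $(z,h)$. Write $\phi=\phi(z)$ and $\lambda=\lambda(z)$, and let primes denote the new values. We have

$$\|r'\|^2\le\|r\|^2-hc^2,\qquad \|v'\|^2\le\|v\|^2+2h\,v\cdot\phi+hc^2.$$

Since $1+\|r\|^2\le2$, it follows that

$$16\ln\Psi'\le(3+\|v'\|^2)(1+\|r\|^2-hc^2)\le16\ln\Psi+16h\lambda+2hc^2-hc^2(3+\|v'\|^2).$$

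From $\|v-v'\|\le1$ we get $3+\|v'\|^2\ge2+\|v\|^2/2$. Also $|\lambda|\le|c|\,\|v\|/4$. Hence

$$\ln\frac{\Psi'}{\Psi}\le h\lambda-\frac{hc^2\|v\|^2}{32}\le h\Big(\lambda-\frac{\lambda^2}2\Big).$$

Now $e^{\lambda-\lambda^2/2}\le e^\lambda/\cosh\lambda=1+\tanh\lambda$. By convexity,

$$e^{hX}\le1+h(e^X-1)\qquad\text{for all }h\in[0,1],\ X\in\mathbb R.\tag{7}$$

Therefore $\Psi'\le\Psi(1+h\tanh\lambda)$, and the total potential of the existing units grows by at most $hF(z)$.

Since $F$ is odd, $F(z)\le0$ on a mistake of the classification algorithm and in a boundary trial. In the other trials of the regression algorithm, $|F(z)|\le1$. Update $s$ creates at most $s$ units, each with $\Psi\le e^{3/8}<2$. So the total is at most $\sum_{s\le m}(1+2s)\le3m^2$. $\square$

The hinge loss now connects the two lemmas, through the identity

$$|u\cdot x_t|=y_t\,u\cdot x_t+2\,\mathrm{HL}_t(u).\tag{8}$$

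**Theorem 3** *Let $\mathcal M\neq\emptyset$ be the set of mistakes of the classification algorithm on an arbitrary finite sequence of examples. For every $u$ with $\|u\|\le1$ and every $\gamma\in(0,1]$,*

$$M_\gamma(u)\le\frac{40}{\gamma^4}\Big(\sqrt{32\ln(3|\mathcal M|^2)}+2D\Big)^2,\qquad\text{where } D^2:=\sum_{t\in\mathcal M}\mathrm{HL}_t(u)^2\le\sum_{t\in\mathcal M}\mathrm{HL}_t(u).$$

*Proof.* Correct trials change nothing, so number the mistakes $1,\dots,m$. Fix a unit $(s,\eta)$ with final weight vector $v$. By (8),

$$\Big|\sum_{t>s}c_t\,u\cdot z_t\Big|\le\sum_{t>s}|c_t|\,|u\cdot z_t|=\sum_{t>s}|c_t|\,u\cdot z_t+2\sum_{t>s}|c_t|\,\mathrm{HL}_t(u).$$

The first sum on the right equals $\sqrt2\,v\cdot(u,0)$, which is at most $\sqrt{32\ln(3m^2)}$ by Lemma 2. The second sum is at most $D$, by (4) and the Cauchy-Schwarz inequality. Apply Lemma 1 with $w=u$. $\square$

For example, let the examples be drawn independently from a distribution that $u$ separates. The hypothesis of a uniformly random trial then has probability $O(\log T/(\gamma^4T))$ of making a mistake of margin at least $\gamma$ on a new example. No condition on the mass near the hyperplane is needed.

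In finite dimension the dependence on the length of the sequence can be removed.

**Corollary 4** *Given $\gamma\in(0,1]$, a deterministic algorithm using time $\mathrm{poly}(n/\gamma)$ per trial achieves $M_\gamma(u)=O(\gamma^{-4}\log(2n/\gamma))$ on every finite or infinite sequence in $\mathbb R^n$ separated by $u$.*

*Proof.* After $m$ updates let $S=I+\sum_{s\le m}z_sz_s^\top$. Put $Q(0)=1$ and $Q(m)=1+72\sqrt{m\ln(3m^2)}$ for $m\ge1$. Run the classification algorithm, but skip the update whenever $x_t^\top S^{-1}x_t<\gamma^2/Q(m)$.

The updates performed form a run of the original algorithm on a subsequence. By Theorem 3, the $k$-th largest of the numbers $(u\cdot z_s)^2$ is at most $\sqrt{1280\ln(3m^2)/k}$. Summing over $k$ gives $u^\top Su\le Q(m)$. A skipped mistake therefore has

$$(u\cdot x_t)^2\le(u^\top Su)(x_t^\top S^{-1}x_t)<\gamma^2,$$

and is not counted in $M_\gamma(u)$.

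Each of the first $m$ updates multiplies $\det S$ by at least $1+\gamma^2/Q(m)$, while $\det S\le(1+m)^n$. Hence $m\gamma^2\le2n\,Q(m)\ln(1+m)$, which forces $m=O((n/\gamma^2)^3)$. This bounds the running time, and Theorem 3 gives the mistake bound. $\square$

We turn to the neuron with a smooth transfer function. Here (8) is replaced by an inequality that holds in expectation and has the same constant for every slope.

**Theorem 5** *Fix $u$ with $\|u\|\le1$ and a slope $\beta\ge1$. Let each $x_t$ depend arbitrarily on the past, and put $a_t=u\cdot x_t$. Suppose that, given $x_t$ and the past, the label $y_t\in\{-1,+1\}$ has mean $\tanh(\beta a_t)$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$, the regression algorithm satisfies*

$$\sum_{t\le T:\ |a_t-\hat a_t|\ge\gamma}h_t\le\frac{C\ln(3T^2/\delta)}{\gamma^4}\qquad\text{for all }\gamma\in(0,1],\tag{9}$$

*where $C$ is an absolute constant. Moreover, for every $\gamma\in(0,1]$,*

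$$\mathbb E\sum_{t\le T:\ |a_t-\hat a_t|\ge\gamma}\big|\tanh(\beta a_t)-\tanh(\beta\hat a_t)\big|\le\frac{2C(1+\ln(3T^2))}{\gamma^4}.\tag{10}$$

*Proof.* In this proof $y_t$ denotes the label used in the update, so it is the replacement label in a boundary trial. Let $e_t=a_t-\hat a_t$, so that $|e_t|\le3$. Let $\mathbb E_t$ be the expectation given $x_t$ and the past, and put $\bar h_t=\mathbb E_th_t$ and $\mu_t=\mathbb E_t[h_ty_t]$. We claim that

$$|\bar h_te_t-\mu_t/\beta|\le\mu_te_t.\tag{11}$$

In a boundary trial, $\bar h_t=1$, $\mu_t=\mathrm{sign}(e_t)$ and $|e_t|\ge1\ge1/\beta$, so (11) holds. In any other trial, the subtraction formula for $\tanh$ gives

$$\bar h_t=\frac{1-\tanh(\beta a_t)\tanh(\beta\hat a_t)}2,\qquad \mu_t=\frac{\tanh(\beta a_t)-\tanh(\beta\hat a_t)}2=\bar h_t\tanh(\beta e_t).$$

With $X=\beta|e_t|$, the claim then follows from $0\le X-\tanh X\le X\tanh X$. The last inequality is a rearrangement of $1+2X\le e^{2X}$.

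Fix a unit $(s,\eta)$ and a sign $\zeta\in\{-1,+1\}$. For $t>s$ let $b_t=y_tc_t=\sqrt\eta\,r\cdot\xi_t(\hat a_t)$. This number is determined before the label is drawn. Define

$$Y_t:=\zeta b_t(e_t-y_t/\beta)-y_t|b_t|\,e_t.$$

Then $|Y_t|\le7|b_t|$, and $\mathbb E_t[h_tY_t]\le0$ by (11).

Let $\theta>0$ and $A_t=7\theta|b_t|$. If $A_t>0$, convexity gives $e^{\theta Y_t}\le\cosh A_t+(\theta Y_t/A_t)\sinh A_t$. Hence $e^{\theta Y_t-A_t^2/2}\le1+q_tY_t$ for some $q_t\ge0$ that is determined before the label. This is also true if $A_t=0$. By (7),

$$\mathbb E_t\exp\big(h_t(\theta Y_t-A_t^2/2)\big)\le1+q_t\,\mathbb E_t[h_tY_t]\le1.$$

By (4) we always have $\sum_{t>s}h_tA_t^2\le49\theta^2$. Therefore $\mathbb E\exp(\theta\sum_{t>s}h_tY_t)\le e^{49\theta^2/2}$.

Put $L=\ln(3T^2/\delta)$ and $\theta=\sqrt{2L}/7$. There are at most $T^2$ units. By Markov's inequality and a union bound, with probability at least $1-\delta$ all units and both signs satisfy

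$$\sum_{t>s}h_tY_t\le7\sqrt{2L}.\tag{12}$$

Now let $w=(u,1)/\sqrt2$, so that $w\cdot z_t=y_te_t/\sqrt{10}$. By the definition of $Y_t$,

$$\zeta\sum_{t>s}h_tc_t\,w\cdot z_t=\frac1{\sqrt{10}}\sum_{t>s}h_tY_t+\frac{\zeta}{\beta\sqrt{10}}\sum_{t>s}h_tc_t+\sum_{t>s}h_t|c_t|\,w\cdot z_t.$$

The last two sums equal $\sqrt2\,v\cdot(0,1)$ and $\sqrt2\,v\cdot(w,0)$. By Lemma 2 each has absolute value at most $4\sqrt{2L}$. Together with (12) this gives (5) with $B=11\sqrt L$. Lemma 1, applied at level $\gamma/\sqrt{10}$, proves (9).

Integrating the tail bound shows that the left side of (9) has expectation at most $C(1+\ln(3T^2))/\gamma^4$. The event $|e_t|\ge\gamma$ is determined before the label, so in this expectation we may replace $h_t$ by $\bar h_t$. Finally, $2\bar h_t\ge|\tanh(\beta a_t)-\tanh(\beta\hat a_t)|$ in every trial. This proves (10). $\square$

The theorem has three direct consequences for $T\ge2$.

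- *Classification.* If $\sigma_0(\hat a_t)\ne\sigma_0(a_t)$, then $|a_t-\hat a_t|\ge|a_t|$. The excess probability of a mistake is then $|\tanh(\beta a_t)|$, which is at most the summand in (10). So on the trials with $|u\cdot x_t|\ge\gamma$, the predictions $\sigma_0(\hat a_t)$ make in expectation $O(\gamma^{-4}\log T)$ more mistakes than $u$.
- *Matching loss.* The matching loss $\int_{a_t}^{\hat a_t}(\tanh\beta z-\tanh\beta a_t)\,dz$ is at most $|a_t-\hat a_t|$ times the summand in (10). Summing over dyadic ranges of $|a_t-\hat a_t|$, its expected total over the trials with $|a_t-\hat a_t|\ge\gamma$ is $O(\gamma^{-3}\log T)$.
- *Regression.* For $\beta=1$ we always have $h_t\ge(1-\tanh2)/2$. So (9) bounds the number of trials with $|a_t-\hat a_t|\ge\gamma$ by $O(\gamma^{-4}\log(T/\delta))$.

## 5 Lower bounds

The logarithm in Theorem 3 cannot be removed. Run a knockout tournament on $n=2^k$ basis vectors $\mathbf e_i$. A match is the instance $(\mathbf e_i-\mathbf e_j)/\sqrt2$, labeled against the prediction, and $i$ advances if and only if the label is $+1$. The champion's basis vector separates the sequence and has margin $1/\sqrt2$ on $k$ mistakes.

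The remaining constructions give each example a private coordinate that absorbs small violations, as in [FS98].

**Theorem 6** *Let $J,K\ge1$ be integers, $T=4JK^2$, $\gamma=1/\sqrt{6J}$ and $n\ge2T+1$. Suppose a deterministic algorithm predicts $\sigma_{r_t}(w_t\cdot x_t)$, where $w_t\in\mathbb R^n$ and $r_t\in\mathbb R$ are chosen before $x_t$ is seen. Then some sequence of at most $T$ examples is separated by a vector $u$ with $\|u\|\le1$ and $M_\gamma(u)\ge JK\ge\sqrt T/(5\gamma)$.*

*Proof.* The adversary plays $J$ phases. A phase starts with $N=4K$ orthonormal vectors $\mathbf e_1,\dots,\mathbf e_N$, orthogonal to all those used before. Each index has a *debt*, initially zero, and is *solvent* while its debt is at most 1.

In trial $t$, let $\omega$ be the projection of $w_t$ on the span of the $\mathbf e_j$, scaled to unit length if it is nonzero. Choose a solvent $i$ minimizing $|\omega_i|$. Choose a unit vector $\mathbf f_t$ orthogonal to $w_t$ and to all vectors $\mathbf e,\mathbf f$ used so far. Put

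$$z_t=(\mathbf e_i-\omega_i\,\omega+\mathbf f_t)/\sqrt2,\qquad y_t=-\sigma_{r_t}(0),\qquad x_t=y_tz_t.$$

Then $\|x_t\|\le1$ and $w_t\cdot x_t=0$, so the algorithm errs. For each $j$ let $\nu_{tj}=|\omega_i\omega_j|$, and add $\nu_{tj}^2$ to the debt of $j$.

While at least $N/2$ indices are solvent, the total debt grows by at most $\omega_i^2\le2/N$ per trial. So at least $N/2$ indices stay solvent for $N^2/4=NK$ trials. Within that time some index $j$ is chosen for the $K$-th time, and we end the phase there. The debt of $j$ is then at most 2.

The vector $\mathbf e_j+\sum_t\nu_{tj}\mathbf f_t$ thus has squared norm at most 3. Its inner product with every $z_t$ of the phase is nonnegative, and is at least $1/\sqrt2$ when $j$ was chosen. The phases use orthogonal subspaces, so we take $u$ to be the sum of these $J$ vectors divided by $\sqrt{3J}$. $\square$

Next consider Winnow's geometry, where $x_t\in[-1,1]^n$ and $u$ is a probability vector. With a tuned learning rate, the analysis of [GW98] gives $M_{1/2}(u)=O(\sqrt{T\log n})$ on separable sequences.

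With unlimited time, voting with abstentions (cf. [FSSW97, JLB+25]) does far better. Take one voter for each of the $n^q$ averages of $q=\lceil32\ln4T\rceil$ coordinates. A voter abstains if its value lies in $(-\frac14,\frac14)$ and otherwise votes its sign. Predict by weighted majority, starting from unit weights. After a mistake, delete the wrong voters and double the weights of the right ones, so that the total weight does not grow. Sampling coordinates from $u$ shows, by Hoeffding's inequality, that some voter differs from $u\cdot x_t$ by less than $\frac14$ in every trial. This voter is never deleted, and is doubled at every mistake of margin at least $\frac12$. Hence $M_{1/2}(u)\le q\log_2n$.

We show that this cannot be done efficiently. We use the *planted clique hypothesis* (see, e.g., [BR13]) in the following form. For every $\epsilon\in(0,\frac12)$, no randomized polynomial-time test distinguishes, with error probability $o(1)$, the random graph $G(N,\frac12)$ from one with a clique planted on $\lceil N^{1/2-\epsilon}\rceil$ random vertices.

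**Theorem 7** *Assume the planted clique hypothesis and let $\epsilon>0$. No randomized algorithm that is given $n,T$ and runs in time $\mathrm{poly}(n,T)$ achieves $\mathbb E\,M_{1/2}(u)\le T^{1/2-\epsilon}(\log n)^{O(1)}$ on all sequences of $T$ examples in $[-1,1]^n$ separated by a probability vector $u$.*

*Proof.* We may assume $\epsilon\le1/10$. From such an algorithm we build a test for cliques of size $k=\lceil N^{1/2-\epsilon/2}\rceil\ge N^{0.45}$.

Let $A$ be the $\pm1$ adjacency matrix and $J=\lceil\ln N\rceil$. Fix a set $R_1$ of $\lfloor N/2\rfloor$ vertices, the *rows*. Among the other vertices fix disjoint blocks $C_1,\dots,C_J$ of $\lfloor N/(2J)\rfloor$ *columns* each. Stage $i$ of the test is as follows.

1. If $|R_i|\le N^{3/4}$, stop. Answer "planted" if and only if some $j\in C_i$ has $\sum_{t\in R_i}A_{tj}>N^{0.4}$.
2. Otherwise let $T=|R_i|$. For $t\in R_i$, let $A_t$ be row $t$ restricted to $C_i$, and draw a new uniform sign $y_t$. Run a new copy of the algorithm on the instances $x_t=((y_tA_t)^{\otimes5},\mathbf e_t,-\mathbf e_t)$ with labels $y_t$. Here $\mathbf e_t\in\mathbb R^T$.
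3. Let $R_{i+1}$ be the set of correctly predicted rows. If $|R_{i+1}|>\frac23|R_i|$, stop and answer "planted".

For large $N$ the test stops within $J$ stages, and it takes polynomial time.

Suppose there is no planted clique. The entries read in stage $i$ are uniform and independent of the earlier stages. So $y_t$ is independent of $x_t$ and the past, and each prediction is correct with conditional probability $\frac12$. By Hoeffding's inequality and a union bound, steps 1 and 3 answer "planted" with probability $o(1)$.

Suppose a clique is planted. With probability $1-o(1)$ the graph has the following properties, again by Hoeffding's inequality. The set $R_1$ contains at least $k/3$ clique vertices, and each block contains at least $k/(5J)$. For every block and every non-clique row $t$, the average $\bar A_t$ of the row over the clique columns of the block satisfies $|\bar A_t|\le N^{-0.21}$. For a clique row, $\bar A_t=1$.

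Fix such a graph. In stage $i$, let $u$ spread weight $\frac12$ uniformly over the 5-tuples of clique columns of $C_i$. For each $t$, let it put weight $1/(2T)$ on the private coordinate in which $x_t$ equals $y_t$. Then

$$y_t\,u\cdot x_t=\tfrac12\big(\bar A_t^{\,5}+1/T\big).$$

This is positive for all rows, and at least $\frac12$ for clique rows. So the expected number of clique rows lost over all stages is at most $JN^{1/2-\epsilon}(\log N)^{O(1)}=o(k)$.

Thus with probability $1-o(1)$ the test either answers "planted" in step 3, or stops in step 1 with at least $k/4$ clique rows. Given only the clique and the earlier stages, the entries of the non-clique rows in the last block are independent uniform signs. With probability $1-o(1)$ they contribute at least $-N^{0.4}$ to every column sum. A clique column then has sum at least $k/4-N^{0.4}>N^{0.4}$, and the test answers "planted". $\square$

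Finally we return to the Euclidean case and the exponent of $\gamma$. We use a hidden direction problem with two matching moments, in the style of [DKS17]. The low-degree calculation follows the method of [MW21].

Fix $\delta\in(0,\frac18)$ and let $d\to\infty$. Put

$$\alpha=d^{1/8-\delta},\qquad T=\lceil\alpha^2d\rceil,\qquad \kappa=\sqrt{1-\alpha^{-2}},\qquad \rho=1/(1+\alpha^2).$$

Let $Y_0=\alpha$. Let $Y_1,\dots,Y_T$ be independent, each equal to $\alpha$ with probability $\rho$ and to $-1/\alpha$ otherwise. These have mean 0 and variance 1. A test sees vectors $g_0,\dots,g_T\in\mathbb R^d$. Under the *null* law they are independent standard Gaussians. Under the *planted* law a uniform unit vector $w$ is drawn, and the $g_t$ are conditionally independent with laws $\mathcal N(\kappa Y_tw,\ I-\kappa^2ww^\top)$.

**Proposition 8** *Let $\epsilon\in(0,\frac23]$ and $\delta=\epsilon/8$.*

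*(a) Suppose a polynomial-time algorithm, given $\gamma$ and $T$, achieves $\mathbb E\,M_\gamma(u)\le\gamma^{-8/3+\epsilon}(\log T)^{O(1)}$ on all Euclidean sequences separated by $u$. Then a polynomial-time test accepts the planted law with probability $1-o(1)$ and the null law with probability at most $\frac12$.*

*(b) Uniformly over polynomials $P$ of degree at most $d^\delta$ with variance 1 under the null law, the expectations of $P$ under the two laws differ by $o(1)$.*

*Proof.* (a) The test picks $i$ uniformly from $\{1,\dots,T\}$ and replaces $g_i$ by $g_0$. It rejects if some $\|g_t\|^2>2d$. Otherwise it draws uniform signs $y_t$ and runs the algorithm on the instances $x_t=(y_tg_t/(2\sqrt d),\ \mathbf e_t/\sqrt2)$ with labels $y_t$. It accepts if prediction $i$ is correct. Under the null law this has probability at most $\frac12$.

Consider the planted sequence without the replacement. Except with probability $o(1/T)$, all $t$ satisfy $\|g_t\|^2\le2d$ and $|w\cdot g_t-\kappa Y_t|\le(\ln d)/\alpha$. Let $\nu=(1+\ln d)/(\alpha\sqrt d)$. Then the vector $(w,\nu\sum_ty_t\mathbf e_t)$ separates the sequence, and for large $d$ its norm is at most $2\ln d$. After normalization its margin is at least $\gamma=\alpha/(8\sqrt d\ln d)$ whenever $Y_t=\alpha$.

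The replacement amounts to conditioning on $Y_i=\alpha$. Averaging over $i$, the test therefore rejects with probability at most

$$\frac{\gamma^{-8/3+\epsilon}(\log T)^{O(1)}+o(1)}{\rho T}.$$

This is $o(1)$, because $\rho T\ge d/2$ and $(\frac38+\delta)(\frac83-\epsilon)<1$.

(b) Let $H_j$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio of $g_t$ given $w$ and $Y_t$ is $\sum_j\kappa^jH_j(Y_t)H_j(w\cdot g_t)$. For a standard Gaussian $g$, the expectation of $H_i(w\cdot g)H_j(w'\cdot g)$ is $(w\cdot w')^j$ if $i=j$ and zero otherwise. So the degree-$k$ part of the full likelihood ratio has squared norm $\kappa^{2k}\,G_k\,\mathbb E(w\cdot w')^k$. Here $w'$ is an independent copy of $w$, and $G_k$ is the coefficient of $\tau^k$ in

$$G(\tau)=\Big(\sum_{j\ge0}H_j(\alpha)^2\tau^j\Big)\Big(1+\sum_{j\ge3}(\mathbb EH_j(Y_1))^2\tau^j\Big)^T.$$

The Hermite recurrence gives $|H_j(y)|\le(1+|y|)^j$. Hence $|H_j(\alpha)|\le(2\alpha)^j$, and $|\mathbb EH_j(Y_1)|\le2^{j+1}\alpha^{j-2}$ for $j\ge3$.

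Take $\tau=d^{-1/2+\delta}$. Then $\alpha^2\tau\to0$ and $T\alpha^2\tau^3=O(d^{-\delta})$, so $G(\tau)\le2$ for large $d$. Thus $G_k\le2\tau^{-k}$. Since $0\le\mathbb E(w\cdot w')^k\le(k/d)^{k/2}$, the squared norms for $1\le k\le d^\delta$ add up to at most

$$2\sum_{1\le k\le d^\delta}(k\,d^{-2\delta})^{k/2}\le2\sum_{k\ge1}d^{-\delta k/2}=o(1).$$

The claim follows from the Cauchy-Schwarz inequality. $\square$

Part (b) is evidence that the testing problem is hard. It is not a proof of hardness.

**Conclusions:** For counting large-margin mistakes, the average margin bound is optimal among deterministic linear threshold predictors. Under the planted clique hypothesis it is also nearly optimal among efficient algorithms in Winnow's geometry. In Euclidean geometry, gated Perceptrons reduce its dependence on $T$ from a square root to a logarithm, for the hard threshold and for logistic noise of every slope $\beta\ge1$. It remains open to close the gap between the exponents $8/3$ and $4$, and to treat the $p$-norm geometries with $2<p<\infty$.
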